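# WORD-OF-MOUTH LEARNING: A SHORT PROOF BY ONE SUBMARTINGALE

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Ellison and Fudenberg's two theorems on herding, efficient learning, and diversity in their basic word-of-mouth model. As in their work, both products are initially in use and knife-edge parameter values are left aside. We show that if a product has negative log drift when it is rare, then an explicit monotone function of its market share is a bounded submartingale on the whole state space. A convexity argument then shows that, when common shocks are present, the three regimes are separated by unique sample-size thresholds, a point the original paper left open for unequal products.

## I. INTRODUCTION

People who choose a product by consulting a few acquaintances may all end up with the same one, and it need not be the better one. Ellison and Fudenberg [1995], henceforth EF, determine when this happens in a model with two products, normal individual shocks, and a two-valued common shock. Their Theorem 1 treats products that are equally good on average, and their Theorem 2 treats products that are not. This paper proves every part of both theorems. It does not consider the variants of the model in their Section VI.

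The main difficulty is that the hypotheses describe the market share only near 0 and 1, while the conclusions hold from every interior starting point. EF bridge the gap in three steps. They compare the process near an endpoint with perturbed linear systems, argue that a run of shocks can carry it to the endpoint's neighborhood, and use zero-one and recurrence theorems to turn positive probability into probability one.

We replace these steps with a single inequality. If the share $x_t$ has negative log drift near 0, then for small $s$ and large $K$ the process

$$(1-x_t^s)^K$$

is a submartingale *everywhere*. Because it is bounded, the share converges. Because its mean cannot fall, the share converges to 0 with positive probability. The proof needs no comparison process, stopping time, or zero-one law. Its probabilistic tools are the strong law for coin tossing and the fact that a bounded submartingale converges almost surely and in mean (see Chung [1974]).

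The closest later work concerns population dynamics and random interval maps, and it too treats the local and global questions separately. Schreiber [2017] passes from one to the other by a stopping time and Lévy's zero-one law. Benaïm and Schreiber [2019] combine a Lyapunov function near the boundary with an accessibility condition. For two attracting endpoints, Gharaei and Homburg [2017] construct a stationary measure for the inverse maps and prove it unique. Gordenko [2020] applies the zero-one law to the absorption probabilities of random homeomorphisms, which lists the possible regimes but leaves a local analysis to decide among them. These papers address more general systems and further questions. For the present model, each route requires both a local estimate and a separate probabilistic argument to make it global.

Several of our ingredients are old. Using the strong law to exclude a repelling endpoint is standard in population biology; see Karlin and Liberman [1974] and Chesson [1982]. The passage from a log drift to a small power $x^s$ is also standard, and appears in Gharaei and Homburg and in Benaïm and Schreiber. Norman [1968] bounds absorption probabilities in linear learning models by explicit exponential sub- and supermartingales. Our contribution is to combine the small power with a large one, so that one explicit function yields both convergence and the bound on absorption.

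We also shorten the analysis of sample size. For equal products, EF obtain a unique threshold by signing derivatives with estimates of the normal tail. We use Jensen's inequality instead. The same argument covers unequal products, for which EF support the existence of threshold curves in general only by numerical evidence.

Section II presents the model, and Section III the main lemma. Sections IV and V deduce the two theorems. The two lemmas are proved in the appendices, and no result of EF is assumed.

## II. THE MODEL

A continuum of agents choose between products $f$ and $g$. The share using $g$ at date $t$ is $x_t$, with $x_0\in(0,1)$. The mean payoff advantage of $g$ is $\theta$ with probability $p\in(0,1)$ and $-\theta$ otherwise, independently across dates. Individual payoffs also contain independent normal noise with standard deviation $\sigma>0$. We write $\eta=\theta/\sigma$. EF assume $\eta>0$ but also comment on $\eta=0$, so we allow $\eta\ge 0$.

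At each date a fraction $\alpha\in(0,1)$ of the agents reconsider. Each of them observes $n=N+1$ payoffs: her own and those of $N\ge1$ randomly drawn others. She adopts the product with the higher sample average, and keeps her own if she sees no other. If $k$ of the $n$ observations are of $g$, she therefore chooses $g$ with probability

$$c_0^\pm=0,\qquad c_n^\pm=1,\qquad c_k^\pm=\Phi\Big(\pm\eta\sqrt{k(n-k)/n}\Big)\quad(0<k<n),$$

where $\Phi$ is the standard normal distribution function and the sign is that of the common shock. Thus $x_{t+1}=H_+(x_t)$ with probability $p$ and $x_{t+1}=H_-(x_t)$ with probability $1-p$, where¹

$$H_\pm(x)=(1-\alpha)x+\alpha\sum_{k=0}^n\binom nk x^k(1-x)^{n-k}c_k^\pm. \tag{1}$$

These polynomials fix 0 and 1 and map $(0,1)$ into itself. Their slopes at 0 are

$$\gamma_\pm=1-\alpha+\alpha nq^\pm>0,\qquad\text{where } q^\pm=c_1^\pm=\Phi\Big(\pm\eta\sqrt{1-1/n}\Big). \tag{2}$$

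EF state their results in terms of

$$Q(\alpha,N)=-\frac{\log\gamma_-}{\log\gamma_+}.$$

We exclude the case $\eta=0$, $N=1$, in which the state never moves and $Q$ is undefined. In every other case $\gamma_+>1$.

We need three properties of the dynamics.

**(P1)** $H_-(x)=1-H_+(1-x)$, because $c_k^-+c_{n-k}^+=1$. Hence $H_-'(1)=\gamma_+$, and $1-x_t$ follows the same dynamics as $x_t$ with $1-p$ in place of $p$.

**(P2)** If $\eta>0$, then $H_-<H_+$ on $(0,1)$, because $c_k^-<c_k^+$ for $0<k<n$.

**(P3)** If $\gamma_-<1$, then $H_-(x)<x$ on $(0,1)$. Indeed, for $0<k<n$ we have $k(n-k)\ge n-1$, so $c_k^-\le q^-<1/n\le k/n$. Replacing each $c_k^-$ by $k/n$ therefore strictly raises the sum in (1), and it makes that sum equal to $x$.

---

1. The corresponding display in EF has $N-k$ as the exponent of $1-x$. Their description of the sampling and their equation (1) both call for $N+1-k$, as here.

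## III. LOCK-ON AND HERDING: A GLOBAL ANALYSIS

For $w\in(0,1)$, define

$$\lambda(w)=w\log\gamma_++(1-w)\log\gamma_-=(1-w)(\log\gamma_+)\left(\frac{w}{1-w}-Q(\alpha,N)\right). \tag{3}$$

The drift of $\log x_t$ tends to $\lambda(p)$ near 0, and the drift of $\log(1-x_t)$ tends to $\lambda(1-p)$ near 1. Since $\gamma_+>1$, the sign of $\lambda(w)$ is that of $w/(1-w)-Q(\alpha,N)$.

**LEMMA 1.** Let $p\in(0,1)$ and $x_0\in(0,1)$.

(a) If $\eta>0$, the probability that $x_t$ converges to some point of $(0,1)$ is zero.

(b) If $\lambda(p)>0$, then $\operatorname{Prob}(x_t\to0)=0$.

(c) If $\lambda(p)<0$, then almost surely $x_t$ converges to 0 or to 1, and $\operatorname{Prob}(x_t\to0)>0$.

Parts (b) and (c) also hold for the endpoint 1, with $\lambda(1-p)$ in place of $\lambda(p)$.

*Remark.* The proof is in Appendix 1. The substance is part (c), where the two exponents in $W(x)=(1-x^s)^K$ have separate jobs. Near 0, a small $s$ makes $x^s$ fall on average, so $1-x^s$ rises on average. Raising it to a power $K\ge1$ preserves this property.

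Away from 0, a shock against $g$ multiplies $1-x^s$ by a factor that exceeds 1 by a fixed margin. For large $K$ it therefore multiplies $W$ by at least $1/(1-p)$. That alone keeps the mean of $W$ from falling, whatever the other shock does.

## IV. CONFORMITY AND DIVERSITY WHEN THE PRODUCTS ARE EQUALLY GOOD

To compare sample sizes, we follow EF in reading (2) as a formula in a real variable $N=n-1$. Statements about $x_t$ still refer to integers $N\ge1$. The next lemma is proved in Appendix 2.

**LEMMA 2.** Let $\eta>0$ and $w\in(0,1)$. The equation $Q(\alpha,N)=w/(1-w)$ has exactly one real solution $N_w(\alpha)>0$. The drift $\lambda(w)$ is negative for $0<N<N_w(\alpha)$ and positive for $N>N_w(\alpha)$. The function $N_w$ is continuous and strictly increasing in $\alpha$.

EF's first theorem concerns $p=\tfrac12$, where both endpoints have the same log drift.²

**THEOREM 1.** Let $p=\tfrac12$, $\eta>0$, and $x_0\in(0,1)$.

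(a) If $Q(\alpha,N)<1$, convergence to an endpoint has probability zero.

(b) If $Q(\alpha,N)>1$, convergence to an endpoint has probability one, and each endpoint is the limit with positive probability.

(c) The equation $Q(\alpha,N)=1$ has a unique solution $N^*(\alpha)$. It is strictly increasing in $\alpha$ and exceeds 1.

(d) Almost surely, $x_t$ converges to an endpoint if $N<N^*(\alpha)$ and has no limit if $N>N^*(\alpha)$.

*Proof.* By (3), $\lambda(\tfrac12)$ has the sign of $1-Q(\alpha,N)$. So (a) and (b) are Lemma 1(b) and Lemma 1(c), applied at both endpoints.

For (c), take $N^*=N_{1/2}$ in Lemma 2. At $N=1$ the numbers $\gamma_+$ and $\gamma_-$ are distinct and sum to 2, so their product is less than 1. Hence $\lambda(\tfrac12)<0$ there, and $N^*(\alpha)>1$.

By Lemma 2, $N<N^*(\alpha)$ puts us in case (b) and $N>N^*(\alpha)$ in case (a). Lemma 1(a) excludes interior limits, which gives (d). QED

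---

2. If $\eta=0$ and $N\ge2$, then $Q=-1$, and part (a) holds with the same proof. The threshold equation, in the form $\gamma_+\gamma_-=1$ used by EF, then has the single solution $N=1$ for every $\alpha$.

## V. SOCIAL LEARNING WHEN ONE PRODUCT IS BETTER

Now let $p>\tfrac12$, so that $g$ is better on average. The two log drifts can then have opposite signs, which adds a third regime.

**THEOREM 2.** Let $\tfrac12<p<1$ and $x_0\in(0,1)$.

(i) *Inefficient herding.* If $Q(\alpha,N)>p/(1-p)$, then almost surely $x_t$ converges to an endpoint. Each endpoint, including the inefficient endpoint 0, is the limit with positive probability.

(ii) *Efficient learning.* If $(1-p)/p<Q(\alpha,N)<p/(1-p)$, then $x_t\to1$ almost surely.

(iii) *Diversity.* If $Q(\alpha,N)<(1-p)/p$, convergence to an endpoint has probability zero. If also $\eta>0$, then almost surely $x_t$ has no limit.

*Proof.* We read the signs of the drifts from (3).

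(i) Both $\lambda(p)$ and $\lambda(1-p)$ are negative. Apply Lemma 1(c) at both endpoints.

(ii) Here $\lambda(1-p)<0<\lambda(p)$. Lemma 1(c), applied at 1, shows that $x_t$ converges to an endpoint almost surely. Lemma 1(b) excludes 0.

(iii) Both drifts are positive. Lemma 1(b) excludes both endpoints, and Lemma 1(a) excludes interior limits when $\eta>0$. QED

After their Theorem 2, EF report that they could not show in general that the boundaries between the regimes are curves. Lemma 2 settles this.

**COROLLARY.** Let $\tfrac12<p<1$ and $\eta>0$. The continuous, strictly increasing functions $\underline N=N_p$ and $\overline N=N_{1-p}$ satisfy $0<\underline N<N^*<\overline N$. The hypotheses of (i), (ii), and (iii) are respectively equivalent to

$$N<\underline N(\alpha),\qquad \underline N(\alpha)<N<\overline N(\alpha),\qquad N>\overline N(\alpha).$$

*Proof.* Since $\gamma_+>\gamma_-$, the drift $\lambda(w)$ is strictly increasing in $w$. By Lemma 2, $N_w(\alpha)$ is therefore strictly decreasing in $w$. The equivalences follow from Lemma 2 and (3). QED

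When $\underline N(\alpha)\le1$, no admissible sample size falls under case (i).

## VI. CONCLUSION

In the basic word-of-mouth model, negative log drift at either endpoint produces an explicit bounded submartingale on the whole interval, and positive log drift rules that endpoint out as a limit. Together with the absence of interior limits when $\eta>0$, these facts give EF's classification. They use the sampling rule only through the smoothness and endpoint behavior of $H_\pm$ and through (P1)–(P3). The specific shape of the normal distribution matters only in locating the sample-size thresholds.

## APPENDIX 1: PROOF OF LEMMA 1

By the strong law, the shock $+$ almost surely has limiting frequency $p$. For (a) and (b), fix a sequence of shocks with this property.

(a) Suppose $x_t\to z$. Both shocks occur infinitely often, so continuity gives $H_+(z)=z=H_-(z)$. By (P2), $z$ is an endpoint.

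(b) Suppose $x_t\to0$. Then $\log x_{t+1}-\log x_t=\log\gamma_\pm+o(1)$, with the sign of the shock at date $t$. Averaging gives $t^{-1}\log x_t\to\lambda(p)$. Since $x_t<1$, this forces $\lambda(p)\le0$.

(c) Since $\lambda(p)<0$, we have $\gamma_-<1<\gamma_+$. Thus (P3) applies and $\eta>0$. The function $s\mapsto p\gamma_+^s+(1-p)\gamma_-^s$ has value 1 and derivative $\lambda(p)$ at $s=0$, so we can fix $s>0$ at which it is less than 1. For $x\in(0,1)$, put

$$R_\pm(x)=\frac{1-H_\pm(x)^s}{1-x^s}>0.$$

We claim that for some $K\ge1$,

$$pR_+(x)^K+(1-p)R_-(x)^K\ge1\qquad\text{for all }x\in(0,1). \tag{A1}$$

Since $H_\pm(x)/x\to\gamma_\pm$ as $x\to0$, there is a $\delta\in(0,1)$ such that $pH_+(x)^s+(1-p)H_-(x)^s\le x^s$ on $(0,\delta]$. This says that $pR_++(1-p)R_-\ge1$ there. By convexity, (A1) holds on $(0,\delta]$ for every $K\ge1$.

On $[\delta,1)$ the function $R_-$ is continuous, and it exceeds 1 by (P3). By l'Hôpital's rule and (P1), it tends to $H_-'(1)=\gamma_+>1$ as $x\to1$. Its infimum on $[\delta,1)$ therefore exceeds 1, and for large $K$ we have $(1-p)R_-^K\ge1$ throughout that interval. This proves (A1).

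Let $W(x)=(1-x^s)^K$. Multiplying (A1) by $W(x)$ gives

$$pW(H_+(x))+(1-p)W(H_-(x))\ge W(x).$$

So $W(x_t)$ is a bounded submartingale, and it converges almost surely and in mean. As $W$ is a homeomorphism of $[0,1]$, the state $x_t$ also converges almost surely, and by (a) its limit is 0 or 1. Finally, $W(0)=1$ and $W(1)=0$, so

$$\operatorname{Prob}(x_t\to0)=\lim_{t\to\infty}E\,W(x_t)\ge W(x_0)>0.$$

The statements about the endpoint 1 follow from (P1), on applying (b) and (c) to $1-x_t$. QED

## APPENDIX 2: PROOF OF LEMMA 2

Regard $q^\pm$ and $\gamma_\pm$ as functions of the real variable $n>1$. We first show that

$$q^\pm(n^\rho)>q^\pm(n)^\rho\qquad\text{for all }\rho>1. \tag{A2}$$

For $q^+$ this holds because $q^+$ is increasing and lies in $(0,1)$. For $q^-$, let $u=\eta\sqrt{1-1/n}$. Integrating the planar standard normal density over the half-plane $\{z_1>u\}$ in polar coordinates gives Craig's [1991] formula

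$$\Phi(-u)=\tfrac12E\,Y,\qquad Y=\exp\left(-\frac{u^2}{2\cos^2\Psi}\right),$$

where $\Psi$ is uniform on $(-\pi/2,\pi/2)$. Bernoulli's inequality gives $1-n^{-\rho}\le\rho(1-1/n)$. Hence, by Jensen's inequality,

$$q^-(n^\rho)\ge\Phi(-\sqrt\rho\,u)=\tfrac12E[Y^\rho]\ge\tfrac12(E\,Y)^\rho>\left(\tfrac12E\,Y\right)^\rho=q^-(n)^\rho.$$

From (A2) and convexity,

$$\gamma_\pm(n^\rho)>1-\alpha+\alpha\big(nq^\pm(n)\big)^\rho\ge\gamma_\pm(n)^\rho.$$

Taking logarithms shows that $\log\gamma_\pm(n)/\log n$ is strictly increasing in $n$, and hence so is $\lambda(w)/\log n$. Now $\lambda(w)$ is continuous in $n$ and tends to $\log(1-\alpha/2)<0$ as $n\to1$. It tends to $+\infty$ as $n\to\infty$, because $q^\pm\ge\Phi(-\eta)$. It therefore has exactly one zero, $n=N_w(\alpha)+1$, where it passes from negative to positive.

Since $\gamma_+>\gamma_-$, we have $\gamma_+>1$ at this zero, so $Q$ is defined there. By (3), $N_w(\alpha)$ is the unique solution of $Q=w/(1-w)$. The strict signs of $\lambda(w)$ at points on either side of the zero survive small changes in $\alpha$, so $N_w$ is continuous.

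Finally, fix $n$, and let $\alpha=\kappa\alpha'$ with $\kappa,\alpha'\in(0,1)$. Use primes for quantities evaluated at $\alpha'$. Then $\gamma_\pm=1-\kappa+\kappa\gamma_\pm'$. The logarithm is strictly concave, and $\gamma_+'$ and $\gamma_-'$ are not both 1, so

$$\lambda(w)>\kappa\lambda'(w).$$

At $N=N_w(\alpha)$ the left side vanishes. Thus $\lambda'(w)<0$ there, which means that $N_w(\alpha)<N_w(\alpha')$. QED
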